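# Deciding Algebraic Temporal Safety of Anonymous Distributed Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantified differential temporal dynamic logic (QdTL) describes what holds during the runs of hybrid systems with arbitrarily many agents. Its completeness theorem depends on an undecidable oracle. We remove the oracle for algebraic safety of *anonymous* systems, in which all agents execute each statement together. Programs may use polynomial assignments, real inputs, polynomial differential equations coupled along links, changes of topology, disequation tests, choices and loops. We prove that it is decidable whether given polynomial equations hold throughout all runs on all finite networks. No invariant has to be supplied. The proof rests on a basis theorem for a class of fields with a free group action, and on a computable bound for Lie derivatives in that class. Initial conditions must be established by the program, and agents cannot be created. A precondition giving each agent one bit, or one assignment to a single agent, makes the problem undecidable.

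## 1 Introduction

Vehicle platoons and aircraft formations are expected to work for any number of participants and under changing communication links. Their requirements usually concern every instant of operation. Hou's logic QdTL [8] expresses such requirements by formulas $[\alpha]\Box\phi$, where $\alpha$ is a quantified hybrid program. Its calculus reduces them to Platzer's quantified differential dynamic logic [17]. Two tasks remain after that reduction: finding invariants for loops, and establishing properties of quantified differential equations. The completeness theorems of [8,17] refer both to an oracle.

For a single agent, both tasks can be carried out by an algorithm when the property is a polynomial equation and the tests are disequations [15,18]. One collects preconditions until Hilbert's basis theorem stops the process. For networks this method breaks down twice. The preconditions mention ever more distant agents and need not follow from finitely many of them (Example 1). Entailment between such equations is also undecidable, already on an infinite line of agents [19].

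We show that the verification problem is nevertheless decidable for anonymous systems. In the generic states that these systems reach, distant agents are algebraically independent over the values they share. We capture this by a first-order theory of *tame* fields and prove the required finiteness theorems for its models. Our contributions are as follows:

- We prove that algebraic temporal safety of anonymous polynomial programs with disequation tests is decidable over all finite networks (Theorem 4). The procedure comes from a sound and complete calculus without an oracle (Theorem 3).
- We prove that, over tame fields, every system of difference equations in finitely many unknowns for a finitely generated free group is equivalent to a finite subsystem (Theorem 1). This is false over arbitrary fields with such an action.
- We compute how many Lie derivatives of a polynomial must vanish at a tame point for all of them to vanish (Theorem 2).
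- We show that a minimal loss of anonymity leads to undecidability (Theorem 5).

## 2 Related Work

Quantified differential invariants [16] are a sound proof technique for quantified differential equations, but require an invariant as input. Johnson and Mitra [10] prove a small model theorem for checking inductive invariants of networks with rectangular dynamics. Jeannin and Platzer [9] treat nested temporal operators in fixed dimension. We decide safety itself, for nonlinear flows that couple the agents continuously. In exchange, our properties are equations and our networks are anonymous, in the spirit of Angluin [2].

The closest decidability results are those of Müller-Olm and Seidl [15] for polynomial programs and of Platzer and Tan [18] for algebraic hybrid programs. Both concern a fixed number of variables. In that setting arbitrary semialgebraic preconditions can also be handled, which Theorem 5 rules out for networks. To our knowledge, decidability over all networks was not known even without differential equations.

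The basis theorem of Ritt and Raudenbush [20] has been extended to commuting operators [5,6] and to radical well-mixed ideals [13]. Network links do not commute, so these results do not apply. Like Ehrenfeucht's conjecture for word equations [1], our theorem obtains finiteness by restricting where solutions lie.

Several ideas in the proofs are borrowed. Lemma 3 uses Schreier-type counting as in Lewin [12]. Lemma 4 is a linear analogue of Bowen's characterization of Markov processes over free groups [4]. The last step of Theorem 1 is the classical maximal-counterexample argument for basis theorems. Our use of Hensel-type lifting follows the spirit of Denef and Lipshitz [7].

## 3 Syntax of Algebraic Safety Formulas

### 3.1 Anonymous Quantified Hybrid Programs

There is one sort of agents, with real-valued function symbols $x_1,\dots,x_n$ and a finite nonempty set $\Sigma$ of *links*. A link $l$ maps agents to agents and can also be followed backwards, written $l^{-1}$. Links and their inverses are *letters*. Let $G$ be the free group on $\Sigma$. For $g\in G$, we write $i\cdot g$ for the agent reached from $i$ by following $g$ from left to right.

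A *term* is a polynomial over $\mathbb Q$ in the values $x_j(i\cdot g)$. With terms $\theta,q$, *anonymous programs* are given by

$$
\begin{aligned}
\alpha,\beta ::={}& \forall i\ x_j(i):=\theta \;\mid\; \forall i\ x_j(i):=* \;\mid\; \forall i\ \boldsymbol x(i)'=\boldsymbol\theta\ \&\ q\ne0 \;\mid\; ?\,\forall i\ q\neq0\\
&\mid\; l:=* \;\mid\; \mathsf{relink}\ \iota \;\mid\; \alpha\cup\beta \;\mid\; \alpha;\beta \;\mid\; \alpha^* .
\end{aligned}
$$

Assignments, differential equations, tests and the regular operations are those of [8]. The *input* $\forall i\ x_j(i):=*$ gives each agent its own arbitrary real number. The statement $l:=*$ replaces $l$ by an arbitrary permutation of the agents. In $\mathsf{relink}\ \iota$, the map $\iota$ is an injective endomorphism of $G$, and every link $l$ is simultaneously redirected to $i\cdot\iota(l)$. Pointer jumping, $\forall i\ l(i):=l(l(i))$, is an example.

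Shared parameters are definable. The program $\forall i\ x(i):=0;\,(\forall i\ x(i)'=1\cup\forall i\ x(i)'=-1)$ gives all agents the same arbitrary value. Omitted derivatives are zero.

### 3.2 Formulas

*Algebraic safety formulas* are given by

$$\phi ::= \forall i_1,\dots,i_k\ \psi \;\mid\; \phi\wedge\phi \;\mid\; [\alpha]\phi \;\mid\; [\alpha]\Box\phi .$$

Here $\psi$ is built by $\wedge$ and $\vee$ from polynomial equations over $\mathbb Q$ in the values $x_j(i_m\cdot g)$. A typical formula is $[\mathit{init}][\alpha]\Box\phi$. Conservation laws, rigidity of a formation, and equality of the outputs of two controllers run side by side all have this form.

## 4 Semantics of Algebraic Safety Formulas

### 4.1 Traces and Validity

A *state* consists of a finite nonempty set $I$ of agents, a permutation of $I$ for each link, and a function $I\to\mathbb R$ for each $x_j$. The set $I$ plays the role of the existing objects in [8]. Traces are defined as there, with the convention that an evolution whose domain constraint fails initially aborts like a failed test.

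The formula $[\alpha]\phi$ requires $\phi$ at the end of every terminating trace. The formula $[\alpha]\Box\phi$ requires $\phi$ at every state of every trace. A formula is *valid* if it is true in all states, whatever the size of $I$.

A *path* of $\alpha$ is a finite sequence of atomic programs in the regular language of $\alpha$. The states on traces of $\alpha$ are exactly the final states of runs along prefixes of its paths.

### 4.2 Reduction to Ideals

**Proposition 1.** *From an algebraic safety formula one can compute finitely many formulas $[\alpha]\forall i\ p=0$, possibly with additional links and without statements $l:=*$, that are all valid if and only if the given formula is valid.*

Terms form the polynomial ring
$$\mathcal R=\mathbb Q[\,gX_j : g\in G,\ 1\le j\le n\,],$$
where $gX_j$ stands for $x_j(i\cdot g)$. The group $G$ acts on $\mathcal R$ by left multiplication of the labels. A differential equation determines the derivation $\mathcal L$ with $\mathcal L(gX_j)=g\theta_j$, its *Lie derivative*. Each atomic program $a$ other than $l:=*$ determines a set of preconditions:

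| $a$ | elements of $\mathrm{Pre}_a(p)$ |
|---|---|
| assignment to $x_j$ | $p$ with every $gX_j$ replaced by $g\theta$ |
| input to $x_j$ | the coefficients of $p$ as a polynomial in the $gX_j$, $g\in G$ |
| $\mathsf{relink}\ \iota$ | $p$ with every $gX_k$ replaced by $\iota(g)X_k$ |
| test | $qp$ |
| evolution | $q\,\mathcal L^kp$ for all $k\ge0$ |

Put $\mathrm{post}_a(P)=\{p:\mathrm{Pre}_a(p)\subseteq P\}$. For a path $\pi$, let $\mathrm{post}_\pi$ apply these maps in the order of execution.

**Proposition 2.** *For a path $\pi$ without $l:=*$, the formula $[\pi]\forall i\ p=0$ is valid if and only if $p\in\mathrm{post}_\pi(\{0\})$.*

## 5 A Safety Property in Distributed Air Traffic Control

In the roundabout of [8], aircraft $i$ has position $x(i)\in\mathbb R^2$ and velocity $d(i)\in\mathbb R^2$. Let $J$ be rotation by a right angle. We let each aircraft continuously monitor a partner $l(i)$ and measure the deviation
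$$r(i)=d(l(i))-d(i)-\omega J\big(x(l(i))-x(i)\big)$$
from the compatibility condition used in [8]. It corrects its turn rate with an individual gain $\kappa(i)$:
$$\mathit{fly}\equiv\ \forall i\ \ x(i)'=d(i),\ \ d(i)'=\big(\omega+\kappa(i)\langle r(i),Jd(i)\rangle\big)\,Jd(i).$$

Let $\mathit{init}$ choose a shared rate $\omega$ and center $c$, set $d(i):=\omega J(x(i)-c)$, and store $z(i):=x(i)$. Partners and gains may then change at any time:

$$[\mathit{init}]\big[(l:=*\ \cup\ \forall i\ \kappa(i):=*\ \cup\ \mathit{fly})^*\big]\Box\ \forall i,j\ \ \|x(i)-x(j)\|^2=\|z(i)-z(j)\|^2. \tag{1}$$

Formula (1) implies that aircraft which start safely separated remain so.

## 6 Proof Calculus for Algebraic Safety

### 6.1 Tame Fields

A *$G$-field* is a field of characteristic zero on which $G$ acts by automorphisms. A *point* is an equivariant ring homomorphism $y:\mathcal R\to L$ into a $G$-field. It is determined by the $n$ elements $y(X_j)$.

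A *module* over $L$ is an $L$-vector space with an additive action of $G$ such that $g(av)=(ga)(gv)$. It is *free* if it has a basis that $G$ permutes freely. For a subspace $V$ and a letter $s$, put $V_s=V\cap sV$.

**Definition 1 (Tameness).** A finite-dimensional subspace $V$ is a *core* if $V=\sum_{s\ne r}V_s$ for every letter $r$. A module is *core-free* if its only core is $0$.

A $G$-field $L$ is *tame* if there is an equivariant derivation $D:L\to M$ into a core-free module such that $\ker D$ is the fixed field $L^G$. A *tame point* is a point in a tame field. A *tame ideal* is the kernel of a tame point, or $\mathcal R$ itself.

The guiding example is the fraction field of $\mathcal R$ with its universal derivation. There $Da$ records the finitely many agents on which $a$ depends.

The triples $(L,M,D)$ are the models of a recursive two-sorted first-order theory $\mathsf T$. It has one axiom for each $d\geq1$ excluding cores of dimension $d$. For finite $\Phi\subseteq\mathcal R$, we read $\Phi=0$ as a formula about the $n$ coordinates of a point.

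**Theorem 1 (Basis theorem).** *Every $\Phi\subseteq\mathcal R$ has a finite subset $\Phi_0$ such that every tame ideal containing $\Phi_0$ contains $\Phi$.*

*Example 1.* Let $a,b$ be links. The loop with body $\forall i\ x_1(i):=x_1(a(i));\ \forall i\ x_2(i):=x_2(b(i))$ gives $X_1-X_2$ the preconditions $p_k=a^kX_1-b^kX_2$.

The elements $a^{-k}b^k$, $k\ge1$, freely generate a subgroup of $G$. Let $H$ be generated by the first $N$ of them. In the $G$-field with one indeterminate $\xi_{gH}$ for each coset, the point $X_1,X_2\mapsto\xi_H$ annihilates $p_0,\dots,p_N$ but not $p_{N+1}$. Thus Theorem 1 fails without tameness.

Theorem 1 shows that finitely many Lie derivatives suffice, but does not tell when enough have been computed. For instance, $X^2=0$ implies $\mathcal L(X^2)=0$ under $x'=1$, although $x^2=0$ is not preserved. We therefore need certificates.

For a ring $\mathcal A$ with an action of $G$, let $\mathcal A_h$ be its localization at all translates of $h$. Let $[F]_h$ be the ideal of $\mathcal A_h$ generated by the translates of $F$.

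**Definition 2 (Newton conditions).** A *certificate* for $(\mathcal L,p)$ consists of:

1. a finite set $F\subseteq\mathcal R$ containing $p$, and a nonzero $h\in\mathcal R$, with $\mathcal LF\subseteq[F]_h$;
2. a ring $\mathcal R'=\mathcal R[Z_1,\dots,Z_d]$ with the $Z_k$ fixed by $G$, a finite set $F'$ with $F\subseteq F'\subseteq\mathcal R'$, and a nonzero multiple $h'\in\mathcal R'$ of $h$;
3. elements $f_1,\dots,f_n\in[F']_{h'}$ such that $\nu(F')\subseteq[F']_{h'}^2$, where $\nu:\mathcal R'\to\mathcal R'_{h'}$ is the equivariant homomorphism with $\nu(X_j)=X_j-f_j$ and $\nu(Z_k)=Z_k$.

The memberships are witnessed by explicit identities. Let $\mu$ bound the number of translates of $h'$, with multiplicity, in each denominator occurring in item 3.

For $m\ge0$ put $m^+=(\mu+1)m+1$. The associated *Newton condition* on a point $y$ says that there is an equivariant homomorphism $w:\mathcal R'\to L[t]$, with all $w(X_j),w(Z_k)$ of degree below $m^+$, such that
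$$w(X_j)|_{t=0}=y(X_j),\qquad \operatorname{ord}_t w(h')\le m,\qquad \operatorname{ord}_t w(f)\ge m^+\quad(f\in F').$$

Each Newton condition is a first-order formula, and these formulas can be enumerated.

**Theorem 2 (Lie derivative bound).** *A tame point annihilates all $\mathcal L^kp$ if and only if it satisfies a Newton condition for $(\mathcal L,p)$. From $\mathcal L$ and $p$ one can compute $N$ and Newton conditions $\psi_1,\dots,\psi_r$ such that*
$$\mathsf T\vdash\ p=\mathcal Lp=\dots=\mathcal L^Np=0\ \to\ \psi_1\vee\dots\vee\psi_r. \tag{2}$$

### 6.2 Proof Rules

Consider programs without $l:=*$. For finite $\Psi,\Phi\subseteq\mathcal R$, the judgment $\Psi\Leftrightarrow[\alpha]\Phi$ is *true* if every tame ideal $P$ satisfies
$$\Psi\subseteq P\quad\text{iff}\quad \Phi\subseteq\mathrm{post}_\pi(P)\text{ for all paths }\pi\text{ of }\alpha.$$
In the rules below, $a$ is a discrete atomic program and $e$ is an evolution with domain $q\ne0$.

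$$([a])\ \ \frac{}{\bigcup_{p\in\Phi}\mathrm{Pre}_a(p)\Leftrightarrow[a]\Phi}
\qquad
(['])\ \ \frac{\text{a proof of the form (2) for each }p\in\Phi}{\{q\mathcal L^kp: p\in\Phi,\ k\le N\}\Leftrightarrow[e]\Phi}$$

$$([\cup])\ \ \frac{\Psi\Leftrightarrow[\alpha]\Phi\qquad\Theta\Leftrightarrow[\beta]\Phi}{\Psi\cup\Theta\Leftrightarrow[\alpha\cup\beta]\Phi}
\qquad
([;])\ \ \frac{\Psi\Leftrightarrow[\alpha]\Theta\qquad\Theta\Leftrightarrow[\beta]\Phi}{\Psi\Leftrightarrow[\alpha;\beta]\Phi}$$

$$([^*])\ \ \frac{\Phi_{k+1}\Leftrightarrow[\alpha]\Phi_k\ \ (0\le k\le N)\qquad \mathsf T\vdash \bigcup_{k\le N}\Phi_k=0\to\Phi_{N+1}=0}{\bigcup_{k\le N}\Phi_k\Leftrightarrow[\alpha^*]\Phi_0}$$

### 6.3 Soundness and Completeness

**Theorem 3 (Soundness and completeness).** *Every derivable judgment is true. For every anonymous $\alpha$ without $l:=*$ and every finite $\Phi$, some judgment $\Psi\Leftrightarrow[\alpha]\Phi$ is derivable. If $\Psi\Leftrightarrow[\alpha]\{p\}$ is derivable, then $[\alpha]\forall i\ p=0$ is valid exactly when $\Psi\subseteq\{0\}$.*

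Derivations are finite objects that can be checked mechanically. Applying Proposition 1 and enumerating derivations gives the main result.

**Theorem 4 (Decidability).** *Validity of algebraic safety formulas of anonymous programs over all finite networks is decidable.*

No primitive recursive procedure exists, because programs that use no links already express zeroness of polynomial automata [3].

## 7 Verification of the Air Traffic Control Property

Formula (1) is small enough to check by hand using Proposition 2. After the reduction of Proposition 1, its postcondition is one of the polynomials
$$\delta_g=\|x-gx\|^2-\|z-gz\|^2\qquad(g\in G).$$
Let $Q$ be the ideal generated by the translates of all $\delta_g$, $g\omega-\omega$, $gc-c$, and $d-\omega J(x-c)$, taken componentwise. All of these vanish after $\mathit{init}$.

Relinking maps generators to generators, and no generator involves $\kappa$. Modulo $Q$ we have $r\equiv0$. Hence
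$$\mathcal L\big(d-\omega J(x-c)\big)\equiv0,\qquad \mathcal L\delta_g\equiv2\omega\langle x-gx,J(x-gx)\rangle=0 .$$
So $Q$ is closed under $\mathrm{Pre}_a$ for every statement $a$ of the loop, and (1) is valid. We had to guess this infinite family of equations. The procedure of Theorem 4 needs no such hint.

## 8 Undecidability by Symmetry Breaking

Anonymous agents may hold different real values, but they cannot be sorted into discrete classes. Allowing even two classes destroys decidability.

**Theorem 5.** *Validity becomes undecidable, even with one link and no differential equations, if we allow either the precondition $\forall i\ b(i)^2=b(i)$ or one assignment $b(o):=1$ to a named agent $o$.*

Initializing a newly created agent is an assignment of the second kind. This is why our programs omit the creation statement of QdTL.

## 9 Conclusions and Future Work

Algebraic temporal safety remains decidable when one polynomial hybrid system is replaced by an anonymous network of any size and changing topology. The generic reachable states are tame, and tameness makes both loops and differential equations finitely checkable.

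The procedure is a proof search, and we give no upper bound on its complexity. An elimination algorithm for $\mathsf T$ would be the first step towards an implementation. It also remains open whether relinking can be allowed to be non-injective.

## A Proof of the Reduction to Ideals

We execute a path symbolically. Let $\hat G$ be $G$ with one more free generator $u_k$ for the $k$th statement of the form $l:=*$. Let $\mathcal S$ be the polynomial ring over $\mathbb Q$ in the $gX_j$ and $g\xi_k$, where $g\in\hat G$ and $\xi_k$ belongs to the $k$th input. Let $t_k$ be an indeterminate for the duration of the $k$th evolution.

After each prefix $\pi$ we have an injective homomorphism $\lambda:G\to\hat G$ and series $y_j\in\mathcal S[[t_1,\dots,t_m]]$. Write $p^\pi$ for the result of substituting $\lambda(g)y_j$ for $gX_j$ in $p$. Initially $\lambda$ is the inclusion and $y_j=X_j$. The updates are as follows:

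- An assignment sets $y_j$ to $\theta^\pi$, and an input sets it to $\xi_k$.
- An evolution sets every $y_j$ to $\sum_r(\mathcal L^rX_j)^\pi t_k^r/r!$.
- A relinking replaces $\lambda$ by $\lambda\circ\iota$, and $l:=*$ sets $\lambda(l)=u_k$.
- A test changes nothing.

The path is *blocked* if some test or domain constraint $q\ne0$ has $q^{\pi'}=0$, where $\pi'$ is the prefix before it.

**Lemma 1.** *The formula $[\pi]\forall i\ p=0$ is valid if and only if $\pi$ is blocked or $p^\pi=0$.*

*Proof.* Fix $I$, the initial links and the permutations chosen along $\pi$. These give an action of $\hat G$ on $I$. For the moment, ignore the constraints and allow negative durations.

The final state is an analytic function of the initial values, inputs and durations. Its domain is open. It is also connected: shrinking the durations to zero, last one first, leads to the Euclidean space of initial values and inputs.

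By induction on $\pi$, the Taylor series in the durations of the final value of $p$ at agent $i$ is $p^\pi$. Here $gX_j$ and $g\xi_k$ are evaluated at agent $i\cdot g$. Hence $p^\pi=0$ forces this value to vanish identically. The same argument for prefixes shows that a blocked path has no runs.

Conversely, suppose that $p^\pi$ and all $q^{\pi'}$ are nonzero. Choose a nonzero coefficient in $\mathcal S$ from each. Free groups are residually finite, so some finite quotient $I$ of $\hat G$ separates the group elements occurring in these coefficients. Let $\hat G$ act on $I$ by right multiplication. Each chosen coefficient then defines a nonzero real polynomial at each agent. Choose initial values and inputs at which none of these polynomials vanishes.

The values of $p$ and of the constraints, at each agent, are now nonzero analytic functions on a small cube of durations. Their zero sets are nowhere dense. A domain constraint that holds at the start of an evolution persists for small durations, locally uniformly. By induction along $\pi$, a nonempty open set of positive durations therefore satisfies all constraints. Some point of this set gives $p\ne0$. ∎

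*Proof of Proposition 2.* Let $P_\pi$ be $\mathcal R$ if $\pi$ is blocked, and otherwise the prime ideal $\{p:p^\pi=0\}$. For the empty path this is $\{0\}$. By Lemma 1 it suffices to show $P_{\pi a}=\mathrm{post}_a(P_\pi)$.

For assignments and relinkings this is substitution. For inputs it holds because the $\lambda(g)\xi_k$ are distinct new indeterminates. For tests it follows from primality. For evolutions it follows from primality and the identity $p^{\pi a}=\sum_r(\mathcal L^rp)^\pi t_k^r/r!$. ∎

*Proof of Proposition 1.* The prefixes of paths of $\alpha$ form a regular language. Let $\alpha'$ be a program for it, using the test $1\neq0$ for the empty path. Then $[\alpha]\Box\phi$ is equivalent to $[\alpha']\phi$. Distribute modalities over conjunctions and merge nested modalities. Use products and sums of squares to turn each $\psi$ into one equation.

To remove the quantifier $\forall i_m$ for $m\ge2$, replace $i_m$ by $l_m(i_1)$, where $l_m$ is a new link that the program leaves unchanged. Validity is preserved because a permutation can send $i_1$ to any agent.

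Finally add two links $e_1,e_2$, fixed by the existing relinkings. Put $\varphi(e_1)=e_1e_2e_1^{-1}$ and $\varphi(e_2)=e_1^2e_2e_1^{-2}$. Replace each $l:=*$ by the relinking that sends $l$ to $e_2$, acts as $\varphi$ on $e_1,e_2$, and fixes the other links.

The elements $e_2,\varphi(e_1),\varphi(e_2)$ freely generate a subgroup, so this relinking is injective. By induction, $e_2,\varphi(e_2),\varphi^2(e_2),\dots$ also freely generate a subgroup. The symbolic execution of a modified path is thus obtained from that of the original path by the injective renaming $u_k\mapsto\varphi^{k-1}(e_2)$. By Lemma 1, validity is unchanged. ∎

## B Proof of the Basis Theorem

Let $B_\rho\subseteq G$ be the set of reduced words of length at most $\rho$. Let $H_s$ be the set of reduced words beginning with the letter $s$. For $S\subseteq G$, a subspace $V$ and a tuple $z$, put $V[S]=\sum_{g\in S}gV$ and $z[S]=(gz)_{g\in S}$. For finite-dimensional $V$, put
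$$\chi(V)=\dim V-\tfrac12\sum_s\dim V_s .$$
This is an integer because $V_s=sV_{s^{-1}}$.

### B.1 Modules

**Lemma 2.** *If $V$ is a core, then $V_s\subseteq V[H_s\setminus B_k]$ for all $s$ and $k$. Free modules are core-free.*

*Proof.* We have $V_s\subseteq sV$. If the reduced word $g$ ends in $r$, then
$$gV=\sum_{s'\ne r^{-1}}gV_{s'}\subseteq\sum_{s'\ne r^{-1}}gs'V,$$
and every $gs'$ on the right is reduced. Iteration proves the first claim.

In a free module, choose representatives $v_j$ of the orbits of the basis. A core $V$ lies in the span of the $gv_j$ with $g\in B_\rho$, for some $\rho$. By the first claim with $k=2\rho$, it also lies in the span of the remaining basis vectors. So $V=0$. ∎

**Lemma 3.** *In a core-free module, $\chi\ge0$ and every finitely generated submodule is free.*

*Proof.* We first show by induction on $\dim V$ that the submodule generated by $V$ has a generating set of size at most $\chi(V)$. The case $V=0$ is trivial. Otherwise $V$ is not a core, so there are a letter $r$ and a hyperplane $W\subset V$ containing $V_s$ for all $s\ne r$.

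For $s\ne r^{\pm1}$ we have $V_s=sV_{s^{-1}}\subseteq W\cap sW$, so $W_s=V_s$. Also $V_r=rV_{r^{-1}}\subseteq rW$, so $W_r=V_r\cap W$. There are two cases:

- If $V_r\subseteq W$, then $\chi(W)=\chi(V)-1$, and one additional generator suffices.
- Otherwise $\chi(W)=\chi(V)$, and $V=W+V_r\subseteq W+rW$ needs no additional generator.

This completes the induction and shows $\chi\ge0$.

Now let $v_1,\dots,v_m$ generate a submodule, with $m$ minimal. Enumerate the vectors $gv_j$ by increasing length of $g$, and suppose that they are linearly dependent. Take the first $gv_j$ in the span $V$ of its predecessors. Minimality gives $g\ne1$. Write $g=rg'$ in reduced form.

The predecessors form a basis of $V$. Joining $hv_k$ to $shv_k$ whenever both index pairs precede $(g,j)$ gives a forest with $m$ components and $\dim V-m$ edges. Each edge contributes one basis vector to some $V_s$ and one to $V_{s^{-1}}$. The vector $g'v_j$ is a further basis vector in $V_{r^{-1}}$. Thus $\chi(V)<m$, contradicting minimality. ∎

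**Lemma 4.** *Suppose that a module is generated by a finite-dimensional subspace $V^0$, and that $\chi\ge0$ on all its finite-dimensional subspaces. For all large $\rho$, the space $V=V^0[B_\rho]$ satisfies*
$$V[H_s]\cap V[G\setminus H_s]\subseteq V\qquad\text{for every letter }s.$$

*Proof.* Exhaust the module by a chain of subspaces that passes through all $V^0[B_\rho]$. Arrange that each step $W\subset W'$ adjoins one vector $rv$, with $v\in W$ and $r$ a letter.

Such a step adds $rv$ to $W_r$ and $v$ to $W_{r^{-1}}$, so it does not increase $\chi$. Choose $\rho$ so that $\chi$ is constant on the chain from $V$ onwards. In each later step these are the only additions. Therefore
$$W'_s\subseteq W\qquad\text{for all }s\ne r. \tag{3}$$

Take a finite relation $\sum_gv_g=0$ with $v_g\in gV$, and put $f(g,s)=\sum_{g'\in gH_s}v_{g'}$. In the tree with edges $\{g,gs\}$, this is the sum over one side of an edge. Only finitely many $f(g,s)$ are nonzero, and
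$$f(g,s)=-f(gs,s^{-1}),\qquad v_g+\sum_sf(g,s)=0 .$$

Some member $W'$ of the chain satisfies $f(g,s)\in gW'$ for all $g,s$. Suppose its predecessor $W$ contains $V$. The first identity gives $f(g,s)\in gW'_s$. By (3), $f(g,s)\in gW$ for $s\ne r$. The second identity then gives $f(g,r)\in gW$ as well.

Descending the chain, we obtain $f(1,s)\in V$. Every element of the intersection in the lemma is $f(1,s)$ for some relation. ∎

### B.2 Finitely Generated Tame Fields

We use three standard facts about subfields of a field $K$ of characteristic zero [11, Ch. VIII]. Here $\Omega$ denotes Kähler differentials.

- **(F1)** For $C\subseteq E\subseteq K$ and a finite tuple $z$, the transcendence degree of $z$ over $E$ is the rank of $dz$ in $\Omega_{K/C}/K\,dE$.
- **(F2)** If $E$ is algebraically closed in $K$, then intermediate fields that are algebraically independent over $E$ are linearly disjoint over $E$.
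- **(F3)** Let $E\subseteq E_1\subseteq E_2$ and $E\subseteq E'$. Then $E'$ and $E_2$ are linearly disjoint over $E$ if and only if $E',E_1$ are so over $E$ and $E'E_1,E_2$ are so over $E_1$.

A $G$-stable subfield $K$ of a tame field $L$ is tame, because the $L$-span of a core over $K$ is a core over $L$.

**Proposition 3.** *Let $\mathcal A$ be $\mathcal R$ or $\mathcal R[Z_1,\dots,Z_d]$. Let $\mathcal A\to K$ be an equivariant homomorphism with kernel $P$, whose image generates the tame field $K$. Put $C=K^G$.*

*(a) The module $\Omega_{K/C}$ is free, and $C$ has finite transcendence degree over $\mathbb Q$.*

*(b) There are a finite $F\subseteq P$ and $h\notin P$ with $P\mathcal A_h=[F]_h$.*

*Proof.* Let $y$ be the finite tuple of images of the $X_j$ and $Z_k$. Let $K_k$ be the algebraic closure of $C(y[G\setminus B_k])$ in $K$. The field $C$ is algebraically closed in $K$, since it is the kernel of a derivation.

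*Step 1: $\bigcap_kK_k=C$.* The entries of $Dy$ generate a free module, by Lemma 3. If $a\in K_k$, then $Da$ lies in the span of the $gDy$ with $g\notin B_k$. For large $k$, these vectors do not involve any given basis vector. So an element of all $K_k$ has $Da=0$.

*Step 2: every finite tuple $z$ in $K$ is algebraically independent from $K_k$ over $C$ for large $k$.* The transcendence degree of $z$ over $K_k$ is nondecreasing and bounded. Hence it is constant for $k\ge k_0$.

By (F2), the ideal of relations of $z$ over $K_{k_0}$ is generated by its relations over $K_k$, for every $k\ge k_0$. Reduced Gröbner bases are unchanged by field extension. The reduced Gröbner basis of this ideal therefore has coefficients in $\bigcap_kK_k=C$. So $z$ has the same transcendence degree over $K_{k_0}$ as over $C$.

*Step 3: proof of (a).* A core in $\Omega_{K/C}$ lies in the span of $d(y[B_\rho])$ for some $\rho$. By Lemma 2 it also lies in $K\,dK_k$ for every $k$. By Step 2 and (F1) it is zero. Lemma 3 now shows that $\Omega_{K/C}$ is free.

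Consequently the exact sequence
$$0\to K\otimes_C\Omega_{C/\mathbb Q}\to\Omega_{K/\mathbb Q}\to\Omega_{K/C}\to0$$
splits equivariantly, and its left term is a finitely generated module. That term is spanned by fixed vectors, so it has finite dimension. This dimension is the transcendence degree of $C$.

*Step 4: a finite separating tuple.* Apply Lemma 4 to the span of $dy$ in $\Omega_{K/C}$, obtaining $\rho$ and $V$. Put $u=y[B_\rho]$, and let $E$ be the algebraic closure of $C(u)$ in $K$.

By Step 2 and (F2), $E$ is linearly disjoint over $C$ from some $K_k$. By (F3), it is linearly disjoint from $K_k(u)$ over $C(u)$. The extension $K/K_k(u)$ is finitely generated, so its algebraic part is finite. Hence $E/C(u)$ is finite. Write $E=C(z)$ with a finite tuple $z$ containing $u$. Then $dz$ spans $V$.

Lemma 4 gives $sV\cap V[G\setminus H_s]=sV\cap V$. By (F1) and (F2), the fields $C(z,sz)$ and $C(z[G\setminus H_s])$ are linearly disjoint over $C(z)$.

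Choose a finite tuple $c$ in $C$ such that, for each letter $s$, the relations of $(z,sz)$ over $C$ are generated by relations over $\mathbb Q(c)$. Append $c$ to $z$. Then $C$ and $\mathbb Q(z,sz)$ are linearly disjoint over $\mathbb Q(c)$. Two applications of (F3) give
$$\mathbb Q(z,sz)\text{ and }C(z[G\setminus H_s])\text{ are linearly disjoint over }\mathbb Q(z). \tag{4}$$

*Step 5: proof of (b).* By generic freeness [14, Thm. 24.1], there is a nonzero $\eta\in\mathbb Q[z]$ such that each ring $A_s=\mathbb Q[z,sz,1/\eta]$ has a basis over $A=\mathbb Q[z,1/\eta]$.

For a finite subtree $T\ni1$ of the tree with edges $\{g,gs\}$, let $A_T\subseteq K$ be generated by the rings $gA$, $g\in T$. Suppose $g\in T$ and $gs\notin T$. Then $T\subseteq g(G\setminus H_s)$. By (4), a basis of $gA_s$ over $gA$ remains independent over $A_T$. So
$$A_T\otimes_{gA}gA_s\longrightarrow K$$
is injective. Inverting $gs\eta$ in its image yields $A_{T\cup\{gs\}}$.

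By induction on $T$, all relations among the elements $gz$ and $1/g\eta$ follow from the translates of finitely many relations. These are generators for the relations of $z$ and of the pairs $(z,sz)$, together with the relation inverting $\eta$. Thus $A_G=\bigcup_TA_T$ is finitely presented as a $\mathbb Q$-algebra with $G$-action.

Choose $h\notin P$ as a common denominator for $z$ and $1/\eta$ over the image of $\mathcal A$. The image of $\mathcal A_h$ in $K$ is then $A_G$ with the translates of one more element inverted, so it is finitely presented too. A surjection from a finitely generated algebra with $G$-action onto a finitely presented one has a kernel generated by finitely many orbits. Clearing denominators gives $F$. ∎

### B.3 Proof of Theorem 1

Let $\mathrm{cl}\,\Phi$ be the intersection of the tame ideals containing $\Phi$. By compactness for $\mathsf T$, each element of $\mathrm{cl}\,\Phi$ lies in the closure of a finite subset of $\Phi$. It therefore suffices to show that each closed set is the closure of a finite set.

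Otherwise Zorn's lemma gives a maximal counterexample $P$, and $P\ne\mathcal R$. For each $p\notin P$, maximality provides a finite $\Phi_p\subseteq P$ with $P\subseteq\mathrm{cl}(\Phi_p\cup\{p\})$.

Suppose $pq\in P$ with $p,q\notin P$. Proper tame ideals are prime, so $P=\mathrm{cl}(\Phi_p\cup\Phi_q\cup\{pq\})$, a contradiction. Hence $P$ is prime. Any finitely many elements outside $P$ therefore have their product outside some tame ideal containing $P$. By compactness, $P$ itself is tame.

Take $F$ and $h$ from Proposition 3(b), and let $Q\supseteq F\cup\Phi_h$ be tame. If $h\in Q$, then $P\subseteq Q$ by the choice of $\Phi_h$. If $h\notin Q$, then $Q$ is a $G$-stable prime containing no translate of $h$, and $P\mathcal R_h=[F]_h$ gives $P\subseteq Q$. Thus $P=\mathrm{cl}(F\cup\Phi_h)$, a contradiction. ∎

## C Proof of Soundness and Completeness

### C.1 Programs Preserve Tameness

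For a point $y:\mathcal R\to L$, its *formal flow* is the equivariant homomorphism
$$y^t:\mathcal R\to L[[t]],\qquad y^t(f)=\sum_ky(\mathcal L^kf)\,t^k/k!\,.$$
It satisfies $\partial_ty^t(f)=y^t(\mathcal Lf)$. A flow can make each agent depend on infinitely many others, so the following lemma is the essential case.

**Lemma 5.** *If $y$ is tame, then the field $K\subseteq L((t))$ generated by the image of $y^t$ is tame.*

*Proof.* Extend $D$ coefficientwise to a derivation $L((t))\to M((t))$. It is equivariant, commutes with $\partial_t$, and has the fixed field as its kernel. Let $V^0$ be the $L((t))$-span of the $Dy^t(X_j)$, and put $M'=V^0[G]$. Since $D(K)\subseteq M'$, it suffices to prove that $M'$ is core-free over $L((t))$.

For a finite-dimensional subspace $U\subseteq M((t))$, let $\bar U\subseteq M$ consist of the constant terms of $U\cap M[[t]]$. Vectors with independent constant terms are independent. Choose $u_1,\dots,u_d\in U\cap M[[t]]$ whose constant terms form a basis of $\bar U$. By successive approximation they generate $U\cap M[[t]]$ over $L[[t]]$. This has two consequences.

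1. We have $\dim\bar U=\dim U$ and $\overline{U_s}\subseteq(\bar U)_s$. Hence $\chi(U)\ge\chi(\bar U)\ge0$, and Lemma 4 applies to $M'$.
2. If $\partial_tU\subseteq U$, then the tuple $u$ solves a linear differential equation over $L[[t]]$. All its Taylor coefficients then lie in $\bar U$, so $U\subseteq L((t))\bar U$.

For each letter $s$, define
$$U^s=\bigcap_k\Big(V^0[H_s\setminus B_k]\ \cap\ V^0[(G\setminus H_s)\setminus B_k]\Big).$$
This space is finite-dimensional by Lemma 4.

Applying $D$ to $\partial_ty^t(X_j)=y^t(\theta_j)$ shows that $\partial_t(gV^0)\subseteq V^0[gB_\rho]$, for some $\rho$ independent of $g$. If $g$ is longer than $k+\rho$, every word in $gB_\rho$ is longer than $k$ and has the same first letter as $g$. Hence $\partial_tU^s\subseteq U^s$. By the second consequence, all $U^s$ lie in $L((t))M_1$ for some finitely generated submodule $M_1$ of $M$.

Let $V$ be a core in $M'$. It lies in $V^0[B_{\rho'}]$ for some $\rho'$. Apply Lemma 2 to $V_s$, and also to the summands in $V_s\subseteq V=\sum_{r\ne s}V_r$. This gives $V_s\subseteq U^s$, so $V\subseteq L((t))M_1$. By Lemma 3, $M_1$ is free, and hence so is $L((t))M_1$. Lemma 2 gives $V=0$. ∎

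**Lemma 6.** *The ideal $\{0\}$ is tame, and each $\mathrm{post}_a$ maps tame ideals to tame ideals.*

*Proof.* The ideal $\mathcal R$ is mapped to itself. Let $P=\ker y$ for a point $y$ in a model $(L,M,D)$ of $\mathsf T$.

- *Assignment.* Compose $y$ with the equivariant substitution.
- *Test.* The result is $\mathcal R$ if $q\in P$, and $P$ otherwise.
- *Evolution.* The result is $\mathcal R$ if $q\in P$, and $\ker y^t$ otherwise. Apply Lemma 5.
- *Relinking.* Keep the coordinates of $y$, and let $G$ act on $L$ and $M$ through $\iota$. A finite-dimensional subspace lies in a submodule that is free for the old action. This submodule is free for the new action because $\iota$ is injective. So $M$ remains core-free. If $b\in L$ is fixed by the new action, then $Db$ spans a core and is zero. Hence the fixed field is unchanged.
- *Input.* Send $X_j$ to $\xi$ in $L'=L(g\xi:g\in G)$, with new indeterminates $g\xi$. Extend $D$ to a derivation into $(L'\otimes_LM)\oplus\bigoplus_gL'\,d(g\xi)$. Every finite-dimensional subspace of this module lies in a free submodule, so it is core-free. An element killed by $D$ involves no $g\xi$. Neither does a fixed element, since $G$ is infinite. Thus both the kernel and the fixed field equal $L^G$.

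Starting from $L=\mathbb Q$ and $M=0$, inputs to all $x_j$ produce the ideal $\{0\}$. ∎

### C.2 Proof of Theorem 2

*Newton conditions are sufficient.* Let $w:\mathcal R'\to L[[t]]$ be equivariant, with $\operatorname{ord}w(h')\le m$ and with $\operatorname{ord}w(f)\ge k\ge m^+$ for all $f\in F'$. Extend $w$ to $\mathcal R'_{h'}\to L((t))$.

Each $w(f_j)$ has order at least $k-\mu m>m$. So $w\circ\nu$ maps $\mathcal R'$ into $L[[t]]$ and agrees with $w$ modulo $t^{k-\mu m}$. In particular it gives $h'$ the same order. By item 3 of Definition 2, it gives every element of $F'$ order at least $2k-\mu m>k$.

Start from a witness of the Newton condition and iterate. The iterates converge to an equivariant homomorphism $w_\infty$ that annihilates $F'$, does not annihilate $h'$, and reduces to $y$ on $\mathcal R$ at $t=0$. Therefore $w_\infty$ annihilates $[F]_h$. By item 1, this ideal is stable under $\mathcal L$ and contains every $\mathcal L^kp$. Setting $t=0$ gives $y(\mathcal L^kp)=0$.

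*Newton conditions are necessary.* Suppose that the tame point $y$ annihilates all $\mathcal L^kp$. Then $P=\ker y^t$ contains $p$ and is stable under $\mathcal L$. Let $K$ be the tame field of Lemma 5. Proposition 3(b) gives $F$ and $h$, and after adding $p$ to $F$ they satisfy item 1.

By Proposition 3(a), $C=K^G$ has a finite transcendence basis $c_1,\dots,c_d$ over $\mathbb Q$. Taking reciprocals where necessary, assume $c_k\in L[[t]]$. Extend $y^t$ to $w:\mathcal R'\to L[[t]]$ by $w(Z_k)=c_k$. Put $P'=\ker w$, and let $\mathfrak m$ be the maximal ideal of the localization of $\mathcal R'$ at $P'$.

This local ring contains $\mathbb Q(Z_1,\dots,Z_d)$, and its residue field $K$ is separable over that subfield. Its conormal sequence is therefore exact on the left [14, Thms. 25.2 and 26.9]. Since $C$ is algebraic over $\mathbb Q(c_1,\dots,c_d)$, the sequence reads
$$0\to\mathfrak m/\mathfrak m^2\xrightarrow{\ d\ }\bigoplus_{g,j}K\,d(gX_j)\to\Omega_{K/C}\to0 .$$
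The last module is free, so $d$ has an equivariant $K$-linear left inverse $\varrho$. Choose $f_j\in\mathfrak m$ representing $\varrho(dX_j)$. For $f\in P'$, Taylor's formula gives
$$\nu(f)\equiv f-\sum_{g,j}\frac{\partial f}{\partial(gX_j)}\,gf_j\equiv f-\varrho(df)\equiv0\pmod{\mathfrak m^2}.$$

Apply Proposition 3(b) to $w$ to obtain $F'$ and $h'$. Add $F$ to $F'$. Multiply $h'$ by $h$ and by the finitely many denominators in the memberships $f_j\in\mathfrak m$ and $\nu(F')\subseteq\mathfrak m^2$. Then $h'\notin P'$, and items 2 and 3 hold. With $m=\operatorname{ord}w(h')$, truncating the coordinates of $w$ modulo $t^{m^+}$ gives a witness of the Newton condition.

*Computability.* By necessity, there is no model of $\mathsf T$ with a point satisfying all equations $\mathcal L^kp=0$ and the negations of all Newton conditions. By compactness and Gödel's completeness theorem, some statement (2) has a proof. Enumerating certificates and proofs finds one. ∎

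### C.3 Proof of Theorem 3

*Soundness.* Rules $[a]$ and $[\cup]$ restate the definitions. Rule $[;]$ is sound because the intermediate ideals are tame, by Lemma 6.

For rule $[']$, both sides hold if $q\in P$. Otherwise $P$ is prime, so the left side says that $\mathcal L^kp\in P$ for $p\in\Phi$ and $k\le N$. By the premise and Theorem 2, this is equivalent to the same statement for all $k$.

For rule $[^*]$, put $\Psi=\bigcup_{k\le N}\Phi_k$. If $\Phi_0\subseteq\mathrm{post}_\pi(P)$ for all paths of $\alpha^*$, then repeated use of the premises gives $\Psi\subseteq P$. Conversely, let $\Psi\subseteq P$. The last premise gives $\Phi_{N+1}\subseteq P$. Hence $\Psi\subseteq\mathrm{post}_\pi(P)$ for every path $\pi$ of $\alpha$. These ideals are again tame, so induction extends the inclusion to all paths of $\alpha^*$.

*Existence of derivations.* Use induction on $\alpha$. For evolutions, apply Theorem 2 to each $p\in\Phi$ and take the largest $N$. For a loop, the induction hypothesis gives $\Phi_1,\Phi_2,\dots$ successively from $\Phi_0=\Phi$. Apply Theorem 1 to their union. For some $N$, every tame ideal containing $\Phi_0,\dots,\Phi_N$ then contains $\Phi_{N+1}$. This implication is provable in $\mathsf T$ by Gödel's completeness theorem, so rule $[^*]$ applies. The other cases are immediate.

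*Validity.* Apply the true judgment $\Psi\Leftrightarrow[\alpha]\{p\}$ to the tame ideal $\{0\}$, and use Proposition 2. ∎

## D Proof of Undecidability by Symmetry Breaking

*Proof of Theorem 5.* Take a Turing machine on a blank one-way infinite tape. Assume that its first cell carries a permanent mark and is never left to the left. Simulate the machine by a cellular automaton of radius one, modified so that a head moving right onto a marked cell disappears.

Code the finitely many cell states by integers. By interpolation, the local rule is a polynomial $f$ over $\mathbb Q$. There is also a polynomial $H$ that vanishes on a code exactly when it does not contain a halted head. Let $0$ code a blank cell, and let $1$ code the marked cell with the initial head. Consider
$$\phi\equiv\big[\forall i\ x(i):=b(i);\ \big(\forall i\ x(i):=f(x(l^{-1}(i)),x(i),x(l(i)))\big)^*\big]\ \forall i\ H(x(i))=0 .$$

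Suppose all $b(i)$ are $0$ or $1$. A cycle of $l$ without marks stays blank. The marks divide every other cycle into segments, and on each segment the machine runs until it needs more space. So a halted head appears only if the machine halts. If it does halt, a halted head appears on any sufficiently long cycle with one mark.

Hence each of the formulas
$$(\forall i\ b(i)^2=b(i))\to\phi\qquad\text{and}\qquad[\forall i\ b(i):=0;\ b(o):=1]\,\phi$$
is valid if and only if the machine does not halt. ∎
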